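# Limits of Two-Processor Flows in Multiprocessor Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stone solved the two-processor module assignment problem with one maximum flow, and conjectured that two-processor flows carry enough information to solve the *n*-processor problem. We give unconditional limits on this idea for flows run in the original network. For every *n* ≥ 5 we construct two networks in which every two-processor flow has the same value, while the optimal *n*-processor costs differ by a factor of at least 64/39 − 2/(*n* − 4). This tends to about 1.641, and the largest earlier factor known to us is 4/3. Next we consider procedures that do not know the weights, but see all minimum cuts and one maximum flow for every even split of the processors and every problem with a single source. They cannot guarantee an assignment better than 8/5 − *o*(1) times the optimum. Finally, when processors are merged into groups, Stone's theorem on isolated modules is the only constraint on the optimal locations of a module across all groupings, provided that these locations are unique.

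**Index Terms**—Cutsets, lower bounds, maximum flows, mimicking networks, module assignment, multiway cuts.

## I. Introduction

Stone [16] represented a modular program by a weighted graph with one distinguished node for each processor. A best assignment of modules corresponds to a cheapest partition separating the distinguished nodes, now called a minimum multiway cut. For two processors a maximum flow finds it. For $n$ processors Stone proved that a module placed with one processor by the flow isolating that processor stays there in an optimal partition. He conjectured that $n^2$ two-processor flows suffice to find the whole partition, on the ground that these flows ought to hold all the necessary information.

Dahlhaus *et al.* [10] showed that the problem is NP-hard for three processors. This rules out an efficient exact algorithm unless P = NP, but it does not measure what the flows determine. The same authors showed that the $n$ isolating flows give the optimum within a factor $2-2/n$. They also reported Alon's improvements to $4/3$ for $n=4$ and $12/7$ for $n=8$, which use flows between groups of processors. Linear programming, with access to all the weights, achieves $3/2-1/n$ [5], and more recently $1.2787$ [4].

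Networks that agree in all flow values between groups of distinguished nodes are called mimicking networks [14], [7]. They also arise in the study of holographic entropy [3], where a geometric form of our question has been raised [15]. The standard example consists of a star with three arms of weight 2 and a triangle with sides of weight 1. Their flow values agree, and their three-processor costs are 4 and 3. We know of no earlier example with a larger ratio.

Our main result raises this ratio to $64/39-o(1)$. Thus all the two-processor flow values, processed with unlimited computation, give a weaker guarantee than linear programming does. We also bound what can be learned from the cuts themselves, and we prove a converse to Stone's theorem. Throughout, the flows are run in the given network. Flows in reduced or reweighted networks are outside our scope.

Section II fixes the model, and Section III collects the tools. The main construction is in Section IV. Section V treats procedures that see cuts and flows, and Section VI treats groupings into any number of groups. Section VII lists open problems.

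## II. The Assignment Model

A *network* $G$ is a finite undirected graph with positive branch weights and distinguished nodes $S_1,\dots,S_n$, where $n\ge3$. Parallel branches are allowed. An *assignment* gives every node a label in $\{1,\dots,n\}$, with $S_i$ labeled $i$. A branch is *cut* if its ends have different labels. The cost of an assignment is the total weight of the cut branches, and $\mathrm{OPT}(G)$ is the least cost. Every network describes a program in which the distinguished nodes are modules fixed to their processors and only communication is charged.

A *two-processor flow* is a maximum flow between two disjoint nonempty sets of distinguished nodes. Any remaining distinguished nodes act as ordinary nodes. For a nonempty proper subset $X$ of $\{1,\dots,n\}$, let $G(X)$ be the value of the flow for the *split* of the processors into $X$ and its complement. Every two-processor flow value is the minimum of $G(X)$ over the splits compatible with its sources and sinks.

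Call $G$ and $H$ *equivalent* if $G(X)=H(X)$ for every $X$. Define

$$\rho_n=\sup \frac{\mathrm{OPT}(G)}{\mathrm{OPT}(H)},$$

where the supremum is over equivalent pairs with $\mathrm{OPT}(H)>0$. If an estimate computed from flow values always lies between $\mathrm{OPT}$ and $c\cdot\mathrm{OPT}$, then $c\ge\rho_n$. The results quoted above give $4/3\le\rho_n\le2-2/n$.

The *sum* of several networks is formed by identifying their corresponding distinguished nodes and nothing else. Flow values and optimal costs add under this operation.

## III. Flows, Prices, and Hidden Branches

We use three standard facts about flows and cuts [12]. A feasible flow and a cut of equal value are both optimal. A branch left unsaturated by some maximum flow lies in no minimum cut. Finally, the weight $c(U)$ of the branches leaving a node set $U$ is submodular:

$$c(U\cup V)+c(U\cap V)\le c(U)+c(V).$$

To bound an $n$-processor cost from below, direct each branch arbitrarily. On each branch give every label a *price* between zero and the weight of that branch. The *balance* of a labeled node is the sum of the prices of its label on outgoing branches, less the corresponding sum on incoming branches.

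*Lemma 1:* The cost of an assignment is at least the sum of the balances of the nodes.

*Proof:* A branch contributes the price of its tail's label less the price of its head's label. This is zero if the branch is not cut, and at most its weight otherwise. ∎

Prices are dual variables for the relaxation of [5]. They appear as label flows in [6].

The next lemma conceals a cheap partition. A *query* fixes labels on some distinguished nodes, possibly giving several the same label, and asks for a cheapest extension using those labels. Two-processor flows answer the queries with two labels.

*Lemma 2:* Fix a network $G$ and a collection of queries. Let $E$ be a set of branches cut by no optimal solution of any of these queries. Suppose every assignment cutting no branch of $E$ costs at least $\lambda\,\mathrm{OPT}(G)$. Then there are two networks on one graph with the following properties.

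1) Each query has the same optimal cost and the same optimal solutions in both. Each two-label query has a maximum flow common to both.
2) Both have optimal $n$-processor cost $\mathrm{OPT}(G)$.
3) Every assignment has average cost at least $\lambda\,\mathrm{OPT}(G)$ over the two.

*Proof:* Divide each branch of $E$ into two halves by a new node. Choose $W$ greater than every weight and greater than $2\lambda\,\mathrm{OPT}(G)$. In one network, the first half keeps the old weight and the second receives weight $W$. In the other network the roles are exchanged.

In either network, labeling a new node optimally reproduces the cost of the old branch. If the old ends agree, the new node must agree with them. Hence optimal costs are unchanged, and the optimal solutions of each query extend in the same way in both networks. Every flow of $G$ is feasible in both. This gives 1) and 2).

An assignment cutting some half pays at least $W$ in one of the networks. An assignment cutting no half pays at least $\lambda\,\mathrm{OPT}(G)$ in each. This gives 3). ∎

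## IV. Two Networks with the Same Flow Values

Let $n\ge5$. We first build a network $G$ with small flows and an expensive optimal assignment. We then reproduce its flow values in a network $H$ that has a cheap assignment.

The network $G$ has one *block* for every five-element set $Q$ of processors. Write $i,j,k,l,m$ for the members of $Q$ in any order. Each interior node represents a weighted vote among processors.

1) $A(i;jkl)$ gives two votes to $i$ and one each to $j,k,l$.
2) $B(i;jk)$ gives three votes to $i$, two each to $j,k$, and one each to $l,m$.
3) $M(ijk)$ gives one vote each to $i,j,k$.
4) $C(ij)$ gives two votes each to $i,j$ and one each to $k,l,m$.
5) $Z$ gives one vote to each member of $Q$.

Indices with equal votes are unordered, so a block has 20, 30, 10, 10, and 1 nodes of these types. The nodes $A(i;jkl)$ and $M(ijk)$ are *shared* by all blocks containing their indices. The nodes of types $B$, $C$, and $Z$ are private to their block. Each block contributes its own copy of every branch in Table I.

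**TABLE I.** Branches of one block. The last six columns give the prices of the labels, with $*$ standing for any label outside $Q$.

| Branch | Number | Weight | $i$ | $j$ | $k$ | $l$ | $m$ | $*$ |
|---|---|---|---|---|---|---|---|---|
| $S_i\to A(i;jkl)$ | 20 | 16 | 16 | 0 | 0 | 0 | 0 | 0 |
| $A(i;jkl)\to B(i;jk)$ | 60 | 6 | 6 | 0 | 0 | 2 | 0 | 2/3 |
| $B(i;jk)\to M(ijk)$ | 30 | 7 | 7 | 0 | 0 | 7 | 7 | 7/3 |
| $B(i;jk)\to C(ij)$ | 60 | 5 | 5 | 0 | 5 | 0 | 0 | 2 |
| $C(ij)\to Z$ | 10 | 5 | 5 | 5 | 0 | 0 | 0 | 2 |

Cutting every branch at the distinguished nodes costs 320 per block. Because of the shared nodes, no assignment does much better. The device of averaging over small sets of processors, with all outside labels treated as one, is taken from [1].

*Lemma 3:* $\displaystyle \mathrm{OPT}(G)\ge320\Big(1-\frac1{n-4}\Big)\binom n5.$

*Proof:* Fix an assignment and apply Lemma 1 to each block. Each $S_i$ in the block has balance 64. Table II gives the other balances.

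**TABLE II.** Balances within one block.

| Node | Label: balance | Exceptional label: balance |
|---|---|---|
| $A(i;jkl)$ | $i$: $18-16=2$; $\ j,k,l$: $2$; $\ *$: $3\cdot\frac23=2$ | $m$: $0$ |
| $B(i;jk)$ | $i$: $7+10-12=5$; $\ j,k$: $5$; $\ l,m$: $7-2=5$; $\ *$: $\frac73+4-\frac43=5$ | none |
| $M(ijk)$ | $i,j,k$: $-7$; $\ *$: $-3\cdot\frac73=-7$ | $l,m$: $-21$ |
| $C(ij)$ | $i,j$: $5-15=-10$; $\ k,l,m$: $-10$; $\ *$: $2-12=-10$ | none |
| $Z$ | any member of $Q$: $-4\cdot5=-20$; $\ *$: $-10\cdot2=-20$ | none |

With no exceptional labels the balances total

$$5\cdot64+20\cdot2+30\cdot5-10\cdot7-10\cdot10-20=320.$$

An exceptional $A$ node lowers this total by 2, and an exceptional $M$ node lowers it by 14.

A shared node has the same label in all its blocks. An $A$ node is therefore exceptional in at most one of its $n-4$ blocks. An $M$ node is exceptional in at most a fraction $2/(n-3)$ of its blocks. The average loss per block is at most

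$$\frac{20\cdot2}{n-4}+\frac{10\cdot14\cdot2}{n-3}\le\frac{320}{n-4}.\qquad∎$$

We next find the flow values exactly. For a given split, the *voting cut* places each interior node on the side that wins its vote. All vote totals are odd, and the vote at a shared node does not depend on the block, so this cut is well defined.

*Lemma 4:* If $|X|=s$ and $t=n-s$, then

$$G(X)=\binom n5\frac{st}{n(n-1)}\left[320+\frac{280(s-1)(t-1)}{(n-2)(n-3)}\right].\tag{1}$$

*Proof:* In each block we give a flow whose value equals the weight of the voting cut in that block. Blocks have no branch in common, so these flows add to a maximum flow of $G$. A block lying on one side of the split contributes zero. For the others, by reversing the flow if necessary, we may assume that the block has one or two sources. The letters $x,y$ denote distinct sources, and $a,b,c$ denote distinct sinks.

Any amounts of at most 10 delivered to the nodes $B(a;\cdot\cdot)$ can be carried on to $S_a$. Each such node sends half its amount to each of its two $A$ neighbors. Each of those receives at most 15 and passes it to $S_a$.

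With one source $x$, every interior node is on the sink side, and the voting cut has weight 64. Send 16 from $S_x$ to each $A(x;abc)$, and $16/3$ from there to each adjacent $B$ node. Each $B(x;ab)$ receives $32/3$. It sends $20/3$ to $M(xab)$, and 2 to each of $C(xa)$ and $C(xb)$. Each $B(a;xb)$ then takes $10/3$ from $M(xab)$ and 2 from $C(xa)$, which is less than 10 in all.

With two sources, the source side consists of the nodes of the forms $S_x$, $A(x;yab)$, $B(x;ya)$, $M(xya)$, and $C(xy)$. Table III gives the flow on every branch of each listed form.

**TABLE III.** Flow for two sources. A dagger marks the branches of the voting cut.

| Branch | Flow | Branch | Flow |
|---|---|---|---|
| $S_x\to A(x;abc)$ † | 16 | $C(xy)\to Z$ † | 5 |
| $S_x\to A(x;yab)$ | 46/3 | $A(x;abc)\to B(x;ab)$ | 16/3 |
| $A(x;yab)\to B(x;ab)$ † | 6 | $B(x;ab)\to M(xab)$ | 19/3 |
| $A(x;yab)\to B(x;ya)$ | 14/3 | $B(x;ab)\to C(xa)$ | 5/2 |
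| $B(x;ya)\to C(xa)$ † | 5 | $C(xa)\to B(a;xb)$ | 5 |
| $B(x;ya)\to M(xya)$ | 7/2 | $M(xab)\to B(a;xb)$ | 19/6 |
| $B(x;ya)\to C(xy)$ | 5/6 | $Z\to C(ab)$ | 5/3 |
| $M(xya)\to B(a;xy)$ † | 7 | $C(ab)\to B(a;bc)$ | 5/6 |

These amounts respect the weights. Flow is conserved at all interior nodes except $B(a;xy)$, $B(a;xb)$, and $B(a;bc)$. Those receive $7$, $49/6$, and $5/3$, which we carry on to the sinks as above. The voting cut is saturated, and its weight is

$$2\cdot16+6\cdot6+6\cdot5+3\cdot7+5=124.$$

A block with $u=|Q\cap X|$ thus contributes $0,64,124,124,64,0$ for $u=0,\dots,5$. These are the values of

$$16u(5-u)+\tfrac73\,u(u-1)(5-u)(4-u).$$

Over all blocks, the mean of $u(5-u)$ is $20st/[n(n-1)]$. The mean of $u(u-1)(5-u)(4-u)$ is $120s(s-1)t(t-1)/[n(n-1)(n-2)(n-3)]$. Substitution gives (1). ∎

It remains to build $H$. Put $h=\lfloor n/2\rfloor$. For numbers $g(1),\dots,g(h)$ define

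$$\delta_0=0,\qquad \delta_s=\frac{g(s)}s-\frac{g(s+1)}{s+1}\quad(1\le s<h),\qquad \delta_h=\frac{g(h)}{h(n-h)}.$$

*Lemma 5:* Let $n\ge3$. If $\delta_0\le\delta_1\le\dots\le\delta_h$, there is a network $H$ with $H(X)=g(|X|)$ for $1\le|X|\le h$ and with $\mathrm{OPT}(H)\le\delta_h\binom n2$.

*Proof:* For $1\le r\le h$, let $H_r$ have interior nodes $v_1,\dots,v_n$. Join every two of them by a branch of weight 1, and join $v_i$ to $S_i$ by an arm of weight $n-r$. For $|X|=s\le h$ we claim that

$$H_r(X)=s\,(n-\max(s,r)).$$

A cut of this weight is obtained by cutting either the source arms or the unit branches across the split. For a flow of this value, send $(n-\max(s,r))/(n-s)$ along each unit branch across the split. A source arm then carries at most $n-r$, and a sink arm carries at most $s\le n-r$.

Let $H$ be the sum of the networks $H_r$, with the weights of $H_r$ multiplied by $\delta_r-\delta_{r-1}$ and with zero terms omitted. For $s=h$ we have $H(X)/s=\delta_h(n-h)=g(h)/h$. When the size of $X$ falls from $s+1$ to $s$, the quotient $H(X)/|X|$ rises by $\sum_{r\le s}(\delta_r-\delta_{r-1})=\delta_s$. Hence $H(X)=g(|X|)$. Giving every copy of $v_i$ the label $i$ costs $\delta_h\binom n2$. ∎

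*Theorem 1:* For every $n\ge5$ there are equivalent networks $G$ and $H$, with $O(n^5)$ nodes, such that

$$\frac{\mathrm{OPT}(G)}{\mathrm{OPT}(H)}\ge\frac{64}{39}-\frac2{n-4}.$$

*Proof:* Let $g(s)$ be the right side of (1), and put $\beta=280/[(n-2)(n-3)]$. Apart from the common factor $\binom n5/[n(n-1)]$,

$$\delta_s=320-\beta(n-s-1)(n-3s)\quad(1\le s<h),\qquad \delta_h=320+\beta(h-1)(n-h-1).$$

Thus $\delta_1=40$, and $\delta_{s+1}-\delta_s=\beta(4n-6s-6)>0$ for $1\le s\le h-2$. The inequality $\delta_{h-1}\le\delta_h$ reads $h(h-3)\le(h-1)^2$ when $n=2h$, and $(h+1)(h-4)\le h(h-1)$ when $n=2h+1$. Both hold.

Lemma 5 now supplies a network $H$ equivalent to $G$. Since $(h-1)(n-h-1)\le(n-2)^2/4$,

$$\mathrm{OPT}(H)\le\Big(195+\frac{35}{n-3}\Big)\binom n5.$$

By Lemma 3 the ratio of the two optima is at least

$$\frac{64}{39}\Big(1-\frac1{n-4}-\frac7{39(n-3)}\Big)\ge\frac{64}{39}-\frac2{n-4}.\qquad∎$$

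In particular, $\rho_n>3/2$ for all $n\ge19$.

The networks of Lemma 5 are general enough to determine $\rho_n$. For an arbitrary network $G$, let $\bar g(s)$ be the mean of $G(X)$ over the sets of size $s$. We use the following published inequality: for every network and every $2\le s\le n/2$,

$$\frac{2\bar g(s)}s\ge\frac{\bar g(s-1)}{s-1}+\frac{\bar g(s+1)}{s+1}.\tag{2}$$

It was conjectured in [8], [11] and proved by Czech, Shuai, Wang, and Zhang [9]. Those papers state it for holographic entropies, which are the same as minimum cut values [3]. Only the next theorem depends on (2). Define

$$L(G)=\binom n2\frac{\bar g(h)}{h(n-h)}.$$

*Theorem 2:* For $n\ge3$, $\rho_n$ equals the supremum of $\mathrm{OPT}(G)/L(G)$ over networks with $\mathrm{OPT}(G)>0$.

*Proof:* Merge the parts of an optimal assignment according to a random set $X$ of size $h$. A cut branch remains cut with probability $h(n-h)/\binom n2$. Hence $L\le\mathrm{OPT}$ in every network. Equivalent networks have the same $L$, so $\rho_n$ is at most the supremum.

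Conversely, replace a given $G$ by the sum of its $n!$ copies with permuted processors, each scaled by $1/n!$. This preserves $\mathrm{OPT}$ and $L$, and makes $G(X)=\bar g(|X|)$. We check the hypothesis of Lemma 5 for $g=\bar g$. It is immediate if $h=1$, so let $h\ge2$.

Submodularity gives $g(2)\le2g(1)$, so $\delta_1\ge0$. Inequality (2) gives $\delta_{s-1}\le\delta_s$ for $2\le s<h$. At $s=h$, substitute $g(h+1)=g(h)$ if $n$ is odd, and $g(h+1)=g(h-1)$ if $n$ is even. In both cases (2) rearranges to $\delta_{h-1}\le\delta_h$. Lemma 5 therefore gives an equivalent network $H$ with $\mathrm{OPT}(H)\le L(G)$. ∎

So $L\le\mathrm{OPT}\le\rho_nL$ always. In the worst case, no function of all the flow values estimates the optimum better than a multiple of the mean over even splits.

## V. Extension to Procedures That See the Cuts

A maximum flow algorithm returns more than a number. Consider a procedure that knows the graph but not the weights. For each permitted query it receives the value, all minimum cuts, and one maximum flow, which it does not get to select. It may use random choices and unlimited time, and it must produce an assignment.

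Fix $\kappa$ with $1/2\le\kappa\le1$. We permit every split in which neither side has more than $\lceil\kappa n\rceil$ processors. We also permit every flow from a single distinguished node to any set of the others. The latter class includes the pairwise and isolating flows that Stone proposed.

*Theorem 3:* For $n\ge5$, no such procedure can guarantee an expected cost below

$$\frac4{2+\kappa}\Big(1-\frac4n\Big)\mathrm{OPT}.$$

For $\kappa=1/2$ the factor tends to $8/5$.

*Proof:* Form a network $K'$ using only the nodes $S_i$, $A(i;jkl)$, and $M(ijk)$. Join $S_i$ to $A(i;jkl)$ with weight 2, and join $A(i;jkl)$ to $M(ijk)$ with weight 1, for all choices of indices. The branches fall into blocks indexed by four-element sets.

On $S_i\to A(i;jkl)$, price label $i$ at 2. On $A(i;jkl)\to M(ijk)$, price labels $i$ and $l$ at 1 and labels outside the block at $1/3$. All other prices are zero. Within a block each $S_i$ has balance 2 and each $A$ node has balance 1. Each $M$ node has balance $-1$, unless it carries the fourth label of the block, in which case its balance is $-3$. This happens in at most one of its $n-3$ blocks. By Lemma 1,

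$$\mathrm{OPT}(K')\ge8\Big(1-\frac1{n-3}\Big)\binom n4=2(n-4)\binom n3.\tag{3}$$

Obtain $K$ from $K'$ by replacing each $M(ijk)$ with a triangle whose sides have weight $\tau=(2+\kappa)n/6$. The corner belonging to $i$ takes over the branches from the nodes $A(i;jkl)$, and likewise for $j$ and $k$. Cutting all the sides separates the processors, so

$$\mathrm{OPT}(K)\le\frac{(2+\kappa)n}2\binom n3.\tag{4}$$

An assignment that cuts no side is an assignment of $K'$. By (3), (4), and Lemma 2, it suffices to show that no minimum cut of a permitted query contains a side. The procedure can then be given identical data for the two networks of that lemma, and its expected cost meets the stated bound on at least one of them.

Fix a split, and construct a flow in $K'$ as follows. Suppose a triple $ijk$ has $i$ on one side and $j,k$ on the other. For each fourth processor $l$, route flow between $S_i$ and $M(ijk)$ through $A(i;jkl)$. Continue half of it through $A(j;ikl)$ to $S_j$ and half through $A(k;ijl)$ to $S_k$, directing everything from sources to sinks. The amount is 1 if $l$ is on the side of $i$, and $2/3$ otherwise.

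A block split one against three then carries $3\cdot\frac23=2$. A block split two against two carries 4, with $1+\frac12+\frac12=2$ on each branch at a distinguished node. The flow is feasible, and its value in each block equals the weight of the voting cut. It is therefore maximum in $K'$.

In $K$, pass the flow through each triangle on the two sides at the corner of $i$. If $e$ processors other than $i$ lie on the side of $i$, each of these two sides carries

$$\tfrac12\Big(\tfrac23(n-3)+\tfrac13e\Big).\tag{5}$$

For a split with at most $\lceil\kappa n\rceil$ processors on each side we have $e<\kappa n$. For a split isolating one processor we have $e=0$. In both cases (5) is less than $\tau$. The flow is thus feasible in $K$, and it is maximum because cuts of $K'$ are also cuts of $K$. No side is saturated, so no side lies in a minimum cut.

It remains to treat a single source when some distinguished nodes are left free. Let $d$ be the common value of the isolating flows. The value $K'(X)$ depends only on $|X|$, is concave in $|X|$ by submodularity, and equals $2d$ for $|X|=2$ and $|X|=n-2$. For any split, (5) is less than $n/2\le\frac65\tau$, so $5/6$ of the flow above is feasible in $K$. Hence $K(X)\ge5d/3$ for $2\le|X|\le n-2$. A query with one source has value at most $d$. Each of its minimum cuts is therefore a minimum cut isolating one processor, and contains no side. ∎

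## VI. Extension to Three or More Groups

One might hope to strengthen Stone's theorem by consulting more flows, or by solving problems with three or more groups of processors exactly. We now describe all the ways in which the location of a module can depend on the grouping.

A *grouping* is a partition $\pi$ of $\{1,\dots,n\}$ into at least two groups. Its query labels each $S_i$ with the group containing $i$. The grouping into singletons is the original problem. A *rule* $F$ selects a group $F(\pi)$ from every grouping $\pi$. A node *realizes* $F$ if it has label $F(\pi)$ in every optimal solution of every grouping $\pi$. A set $X$ *wins* if $F$ selects it from the grouping formed by $X$ and its complement.

Stone's theorem, applied to merged processors, says that a winning set is selected whenever it occurs as a group. The proof of the converse uses the dual discriminator of Fried and Pixley [13] and the interpolation argument of Baker and Pixley [2]. We give the details of both.

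*Theorem 4:* A rule $F$ is realized by a node of some network if and only if $F(\pi)=X$ whenever $X$ wins and is a group of $\pi$.

*Proof:* The necessity is Stone's argument. Let $v$ realize $F$, let $X$ win, and let $U$ be the source side of a minimum cut for $X$. Let $V$ be the set of nodes labeled $X$ in an optimal solution of a grouping containing $X$. If $v\notin V$, then $U\cap V$ omits $v$ and so is not a minimum cut. Submodularity gives $c(U\cup V)<c(V)$. Relabeling all of $U$ with $X$ then lowers the cost, a contradiction.

For sufficiency, define $D(x,y,z)$ to be $y$ if $y=z$, and $x$ otherwise. Whenever two arguments agree, $D$ returns their common value.

The realizable rules are closed under $D$. To see this, take the sum of three networks realizing $F_1,F_2,F_3$. Join a new node to the three realizing nodes with weights $3\eta,2\eta,2\eta$. Choose $7\eta$ smaller than every positive difference between solution costs in the sum, over all groupings. Every optimal solution is then still optimal on the old nodes, and the new node realizes $D(F_1,F_2,F_3)$.

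Now let $F$ satisfy the condition. If $X$ wins and $X\subsetneq X'\subsetneq\{1,\dots,n\}$, then $X'$ wins. Otherwise the complement of $X'$ would win, and a grouping containing both it and $X$ would have two selected groups.

We first match $F$ on any two distinct groupings $\pi,\pi'$. Let $R$ be the set of pairs $(F'(\pi),F'(\pi'))$ for realizable $F'$. The distinguished nodes show that $(X,Y)\in R$ whenever the groups $X\in\pi$ and $Y\in\pi'$ intersect. Moreover, if $R$ contains $(X_1,Y)$ and $(X_2,Y)$ with $X_1\ne X_2$, then it contains $(X,Y)$ for every $X\in\pi$. For this, apply $D$ to any pair beginning with $X$ and the two given pairs. The same holds with the coordinates exchanged.

Interchanging $\pi$ and $\pi'$ if necessary, some $Y\in\pi'$ meets two groups of $\pi$. Then $R$ contains every pair ending in $Y$. Any $X\in\pi$ not contained in $Y$ meets another group of $\pi'$, so $R$ contains every pair beginning with $X$. There is at least one such $X$. If there are two, then $R$ contains all pairs. If there is only one, it contains the complement of $Y$, so either $X$ or $Y$ wins. Then $F(\pi)=X$ or $F(\pi')=Y$. In every case $(F(\pi),F(\pi'))\in R$.

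We finish by induction on the number of groupings to be matched. Given $r\ge3$ groupings, choose three of them. For each chosen grouping take a realizable rule that matches $F$ on the other $r-1$. At each of the $r$ groupings at least two of these rules agree with $F$, so applying $D$ matches $F$ on all $r$. ∎

As a consequence, even exact solutions for every smaller number of groups leave the original problem undetermined.

*Corollary:* For every $n\ge3$ there are two networks on one graph that have the same costs and optimal solutions for all groupings with fewer than $n$ groups, but no common optimal $n$-processor assignment.

*Proof:* Let $F$ select the group containing at least two of $1,2,3$, if there is one. Otherwise let it select the group of 1 when all groups are singletons, and the group of 2 when they are not. By Theorem 4 some node $v$ realizes $F$.

Add a triangle with sides of weight $5\eta$, and join its corners to $v,S_2,S_3$ by arms of weight $9\eta$. Take $\eta$ so small that optimal solutions remain optimal on the old nodes.

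With fewer than $n$ groups, the nodes $v,S_2,S_3$ carry at most two labels. Keeping the triangle whole then costs at most $9\eta$, whereas dividing it costs at least $10\eta$. With $n$ groups they carry three labels. Keeping the triangle whole then costs at least $18\eta$, whereas cutting all three sides costs $15\eta$. Lemma 2 applies to the sides with some $\lambda>1$. ∎

## VII. Summary and Conclusions

The values of all two-processor flows leave the optimal $n$-processor cost uncertain by a factor of at least $64/39-o(1)$. The cuts and flows for even splits and single sources cannot guarantee an assignment better than $8/5-o(1)$ times the optimum. Stone's theorem is the only constraint on the unique locations of a module across the groupings of the processors.

We do not show that the two constants are best possible, and the following problems remain.

1) What is the limit of $\rho_n$? It exists because adding an isolated distinguished node preserves both equivalence and cost. By Theorem 2, it is enough to compare the optimum with the mean flow over even splits.

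2) How good an assignment can be found from the cuts and flows of all splits? At $\kappa=1$, Theorem 3 gives only $4/3-o(1)$.

3) The networks of Theorem 4 may be very large. Which rules can be realized with polynomially many nodes and polynomially bounded integer weights?
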